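# The Bias of Implicit Midpoint Langevin Sampling for Non-Smooth Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading stationary bias of implicit-midpoint Langevin sampling without smoothness or strong convexity. Wang and Lu obtained the coefficient $\frac14\operatorname{Cov}_\pi(\Delta U,\varphi)$ for $C^6$, strongly convex, gradient-Lipschitz potentials, assuming a regular Poisson solution. We show that the formula holds, with $\Delta U$ read as a measure, for every log-concave target whose score has a moment of order $k>3$, and for every continuous observable of polynomial growth. It follows from an explicit expansion of the invariant law in weighted total variation, with remainder $O(\delta^\alpha)$ for all $\alpha<\min\{3,k-1\}/2$. The result covers total-variation priors, uniformly in the Moreau parameter and without smoothing. The exponent $3/2$ cannot be increased, and score moments of order below two do not suffice.

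## 1 Introduction

Posteriors $\pi\propto e^{-U}$ in Bayesian imaging combine a data term with kinks, barriers or constraints. The implicit midpoint Langevin algorithm (IMLA) of Klatzer et al. [1] handles them with one proximal step per iteration. Its invariant law $\pi_\delta$ at step size $\delta$ is exact on Gaussians and biased in general. For the preconditioned version, Wang and Lu [2] proved
$$\pi_\delta(\varphi)-\pi(\varphi)=\tfrac\delta4\operatorname{Cov}_\pi(h,\varphi)+o(\delta),\qquad h=\operatorname{tr}(M^{-1}\nabla^2U).\tag{1}$$
They require $U$ to be $C^6$, strongly convex and gradient-Lipschitz, and they assume a $C^6$ Poisson solution for $\varphi$. As they note, this excludes the total-variation (TV) models that motivate the method, even after Moreau smoothing. At a kink, the Taylor expansion behind (1) breaks down on a layer of width $\sqrt\delta$.

**A Moreau-envelope resolution.** Take $M=I$, put $\tau=\delta/2$, and let $V$ be the Moreau envelope of $U$ with parameter $\tau$. The proximal inputs $w_n$ of IMLA obey the exact recursion
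$$w_{n+1}=w_n-\delta\nabla V(w_n)+\sqrt\tau\,(\xi_n+\xi_{n+1}).$$
This is the Leimkuhler–Matthews scheme [3] for $V$, which suggests comparing $\pi_\delta$ with a deconvolution of $e^{-V}$. We identify a filter that also resolves the layer, and we control the error through convexity.

**Contributions.**

1. **Expansion of the invariant law (Theorem 1).** In weighted total variation, the first-order bias is the curvature measure of the target, averaged at scale $\sqrt\delta$ by a universal kernel.
2. **The bias formula without regularity (Corollary 2).** Formula (1) extends to all continuous observables of polynomial growth. Lipschitz observables have a quantitative remainder.
3. **Non-smooth imaging (Corollary 3).** The constants are uniform in the Moreau parameter $\lambda\in[0,1]$, and the step size is not restricted by $\lambda$.
4. **Sharpness (Proposition 4).** One kink forces a remainder of order $\delta^{3/2}$. Infinite Fisher information can destroy first-order accuracy, and a hard constraint can produce bias at least of order $\sqrt\delta$.

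**Related work.** Classical bias expansions need smooth coefficients [4, 5]. So do the second-order results for the Leimkuhler–Matthews scheme [6, 7]; the discrete Poisson analysis in [7] assumes $U\in C^7$. At low regularity, the closest results are upper bounds for Euler schemes. Pedrotti and Whalley [8] prove $O(\delta)$ Wasserstein bias for strongly convex, gradient-Lipschitz potentials. Xin and Zhang [9] prove $\widetilde O(\delta)$ bias for Moreau-smoothed Lipschitz penalties. Bencheikh and Jourdain [10] bound finite-time total-variation errors for bounded drifts. These bounds do not identify the coefficient. Dobson et al. [11] prove geometric ergodicity of IMLA for convex, dissipative $C^2$ potentials with polynomially growing gradients.

We borrow several ideas. Writing the midpoint rule as an explicit method for a modified potential is familiar in geometric integration [12]. Testing a stationary residual against a Poisson solution is standard; see [7, 9]. Our coupling combines the concave distances of Eberle [13] with the two-sided shifts of Luo and Wang [14]. The identity behind our drift bound also appears in [11].

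## 2 Background

### 2.1 Problem setup

Let $U:\mathbb R^d\to(-\infty,\infty]$ be convex and lower semicontinuous, normalised so that $\pi=e^{-U}$ is a probability density.

**Assumption 1 (Score moment).** For some $k>3$ and $\mathcal B<\infty$,
$$\pi^{1/k}\in W^{1,k}(\mathbb R^d),\qquad \int\big(|x|^2+|\nabla U|^k\big)\,d\pi\le\mathcal B .$$

For finite $U$, the Sobolev condition follows from the moment bound. The assumption holds for every $k$ when $U$ is finite and its subgradients grow polynomially. It also allows barriers $-a\log x$ with $a>2$. It excludes a jump of $\pi$ at the boundary of its support.

**Whitening.** For fixed $M\succ0$, the substitution $x\mapsto M^{1/2}x$ turns preconditioned IMLA into IMLA [2]. We therefore take $M=I$. In the original coordinates, $\Delta U$ becomes $\operatorname{tr}(M^{-1}\nabla^2U)$.

**Notation.** We write $\tau=\delta/2$, $\sigma=\sqrt\tau$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\|\mu\|_j=\int\langle x\rangle^j\,d|\mu|$. The standard Gaussian density is $\gamma$, and $\xi\sim\gamma$. A kernel $\phi$ is rescaled as $\phi_\sigma=\sigma^{-d}\phi(\cdot/\sigma)$.

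### 2.2 The Moreau envelope and the curvature measure

Put
$$V(w)=V_\tau(w)=\min_y\Big\{U(y)+\frac{|y-w|^2}{2\tau}\Big\},\qquad p=\operatorname{prox}_{\tau U},\qquad v=\nabla V=\frac{\mathrm{id}-p}{\tau}.$$
We use the following standard facts [15]:

- The maps $p$ and $\tau v$ are firmly nonexpansive, and $V$ is convex.
- We have $v(w)\in\partial U(p(w))$ and $V=U\circ p+\tau|v|^2/2$.
- We have $|v(w)|\le|y|$ for every $y\in\partial U(w)$.
- The envelope satisfies $\partial_\tau V=-|v|^2/2$ and is locally $C^{1,1}$ in $(\tau,w)$.
- As $\tau\downarrow0$, $V\uparrow U$, and $v\to\nabla U$ wherever $U$ is differentiable.

Define the *curvature measure* and the Fisher information by
$$\mathsf h=|\nabla U|^2\pi-\Delta\pi,\qquad \mathcal I=\int|\nabla U|^2d\pi ,$$
with $\Delta\pi$ taken in distributions. Appendix A.5 shows that $\mathsf h$ is a nonnegative measure of mass $\mathcal I$ with all moments finite. On the interior of the domain of $U$, the product rule gives $\mathsf h=\pi\,\Delta U$.

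## 3 The Algorithm

IMLA is the Markov kernel $P$ given by
$$X'=2p(x+\sigma\xi)-x=x+2\sigma\xi-2\tau\,v(x+\sigma\xi).\tag{2}$$
In the terminology of [2], $U=f+g^\lambda$ gives P-IMLA$_\lambda$, where $g^\lambda$ is the Moreau envelope of $g$. The choice $U=f+g$ gives the exact joint-proximal kernel JP-IMLA. All proximal steps are assumed exact.

## 4 The Theory of the Stationary Bias

All results in this section are proved in Appendix A.

### 4.1 Expansion of the invariant law

Define $\eta$ by its Fourier transform
$$\hat\eta(\omega)=\frac{2e^{s/2}}{\sinh s}-\frac2s,\qquad s=|\omega|^2 .$$
The function $\hat\eta+2\int_0^1e^{-ts}dt$ is Schwartz in $\omega$. Hence $\eta$ is an even integrable function with all absolute moments finite, and $\int\eta=\hat\eta(0)=1$.

**Theorem 1 (Total-variation expansion).** *Let Assumption 1 hold, let $j\ge0$, and let $1<\alpha<\min\{3,k-1\}/2$. There are $\delta_0,C>0$, depending only on $d,k,\mathcal B,\alpha,j$, such that for $\delta\le\delta_0$ the kernel $P$ has a unique invariant law $\pi_\delta$, and*
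$$\Big\|\pi_\delta-\pi-\frac\delta4\big(\eta_\sigma*\mathsf h-\mathcal I\pi\big)\Big\|_j\le C\delta^\alpha .\tag{3}$$
*In particular, $\|\pi_\delta-\pi\|_j\le C\delta$.*

*Why the remainder is small.* We compare $\pi_\delta$ with $\nu=\kappa_\sigma*q$, where $q\propto e^{-V}$ and $\hat\kappa=se^{s/2}/\sinh s$. This filter cancels the stationary residual to first order in $v$. Convexity bounds the remaining curvature terms by moments of the score. One term is too large in absolute value, but its leading part cancels because $v$ is a gradient.

### 4.2 The bias formula

Write $\mathcal C(\varphi)=\int(\varphi-\pi(\varphi))\,d\mathsf h$. If $\mathsf h=h\pi$, this equals $\operatorname{Cov}_\pi(h,\varphi)$.

**Corollary 2 (Leading bias).** *Under the hypotheses of Theorem 1, the following hold.*

*(a) For every continuous $\varphi$ of polynomial growth,*
$$\pi_\delta(\varphi)-\pi(\varphi)=\tfrac\delta4\,\mathcal C(\varphi)+o(\delta).$$

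*(b) If $\varphi$ is locally Lipschitz with $|\varphi|+|\nabla\varphi|\le\langle x\rangle^j$, the remainder is at most $C\delta^\alpha$. Consequently $|2\pi_{\delta/2}(\varphi)-\pi_\delta(\varphi)-\pi(\varphi)|\le C\delta^\alpha$.*

*(c) If $\mathsf h=h\pi$, as holds for $U\in C^{1,1}_{\rm loc}(\mathbb R^d)$, then*
$$\big\|\pi_\delta-\big(1+\tfrac\delta4(h-\pi(h))\big)\pi\big\|_j=o(\delta).$$

Part (a) contains the bias theorem of [2], whose Poisson hypothesis makes $\varphi$ continuous with polynomial growth. Part (c) proves a weighted $L^1$ version of the density expansion that [2] assumes in $L^3(\pi)$.

### 4.3 End-to-end bias for non-smooth targets

**Corollary 3 (Uniformity in the smoothing parameter).** *Let $\pi\propto e^{-f-g}$, with $f$ strongly convex and gradient-Lipschitz, and $g$ convex and Lipschitz. Let $\pi_\lambda\propto e^{-f-g^\lambda}$ for $0\le\lambda\le1$, where $g^0=g$. Then Theorem 1 and Corollary 2(b) hold for $\pi_\lambda$ and every $\alpha\in(1,3/2)$, with $\delta_0$ and $C$ independent of $\lambda$. The corresponding invariant laws satisfy*
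$$\|\pi_{\delta,\lambda}-\pi\|_j\le C(\delta+\lambda).$$

For comparison, the $W_2$ budget in [2] requires $\delta\lesssim\lambda$ and contains terms of order $\sqrt\delta/\lambda$ and $\sqrt\lambda$.

For quadratic $f$ and anisotropic TV, $g=\rho\sum_e|d_e^\top x|$, the coefficient of JP-IMLA with preconditioner $M$ is
$$\mathcal C(\varphi)=2\rho\sum_e\frac{d_e^\top M^{-1}d_e}{|d_e|}\int_{\{d_e^\top x=0\}}\big(\varphi-\pi(\varphi)\big)\,\pi\,d\mathcal H^{d-1}.$$
To first order, the sampler overweights images in which two neighbouring pixels agree.

### 4.4 Sharpness

**Proposition 4 (Kinks, barriers and constraints).** *Let $d=1$.*

*(a) For $\pi\propto e^{-x^2/2-|x|}$ and small $\delta$,*
$$\sup_{|\varphi|\le1,\ \operatorname{Lip}\varphi\le1}\big|\pi_\delta(\varphi)-\pi(\varphi)-\tfrac\delta4\mathcal C(\varphi)\big|\ge c\,\delta^{3/2}.$$

*(b) For $\pi\propto x^ae^{-x^2/2}\mathbf 1_{x>0}$ with $0\le a\le1$,*
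$$\delta^{-1}\big(\pi_\delta(x^2)-\pi(x^2)\big)\to-\infty .$$
*If $a=0$, then $\pi_\delta(x^2)-\pi(x^2)\le-c\sqrt\delta$ for small $\delta$.*

The target with $a=1$ satisfies the conditions of Assumption 1 with any exponent $1\le k<2$.

## 5 Conclusion

The first-order bias of implicit midpoint sampling is governed by the curvature measure of the target. Log-concavity and a score moment of order above three suffice for this description.

**Limitations.** The range $2\le k\le3$ remains open, as does the endpoint $\alpha=3/2$. We do not track the dependence on dimension, so the explicit constants in [8, 9] are not superseded. We do not treat inexact proximal solves or the $L^3(\pi)$ density expansion.

## Appendix A. Full Proofs from Section 4

**Standing conventions.** Constants $c,C$ and exponents $N$ may change from line to line. They depend only on $d,k,\mathcal B$ and the exponents fixed in each statement. The parameter $\sigma$ is small in terms of the same quantities. We write $U_*=\min U=U(x_*)$ and $L=\log(1/\sigma)$.

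### A.1 Geometry and weights

Let $\ell(x)$ be the supremum of those $r\in(0,1]$ for which $U$ is finite and $r^{-1}$-Lipschitz on $B(x,r)$, with $\sup\emptyset=0$. The function $\ell$ is 1-Lipschitz.

**Lemma 5.** *We have $\pi(\ell<r)\le Cr^k$ for all $r>0$. After a translation of length at most $C$, there is $r_0\ge c$ such that*
$$U\le U_*+C\ \text{ on }\bar B(0,r_0),\qquad U(x)\ge U_*+c|x|-C,\qquad|U_*|\le C.\tag{G}$$

*Proof.* Let $r\le1$. Suppose $U(x+y)\le U(x)+\frac12<\infty$ for all $2d$ vectors $y=\pm2\sqrt d\,re_i$. Their convex hull contains $B(0,2r)$, so convexity gives $|U-U(x)|\le\frac12$ on $B(x,2r)$. Hence $\ell(x)\ge r$.

Thus, on $\{\ell<r\}$, one of these vectors satisfies $|\pi^{1/k}(x+y)-\pi^{1/k}(x)|\ge c\,\pi^{1/k}(x)$. The Sobolev translation estimate gives $\pi(\ell<r)\le Cr^k$.

Next, $\int(U-U_*)\,d\pi\le\int\nabla U\cdot(x-x_*)\,d\pi=d$. For small $r_0$, each of the sets $\{U>U_*+4d\}$, $\{|x|^2>4\mathcal B\}$ and $\{\ell<2r_0\}$ has probability at most $1/4$. Move the origin to a point outside all three. Then $U\le U_*+4d+1$ on $\bar B(0,r_0)$, and $\int\pi=1$ gives $U_*\ge-C$. The second-moment bound gives $U_*\le C$.

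The convex set $\{U\le U_*+4d+2\}$ has volume at most $C$ and contains $B(0,r_0)$. It therefore lies in $B(0,C)$, and convexity gives the linear growth. ∎

The translation changes $\|\cdot\|_j$ by a bounded factor. Define
$$\Lambda=\frac1{\ell+\sigma},\qquad\Omega=1+V-U_*,\qquad q=\frac{e^{-V}}{\int e^{-V}} .$$

**Lemma 6.** *We have $1\le\int e^{-V}\le C$, and*
$$\tfrac12\le\Lambda\le\sigma^{-1},\qquad\langle w\rangle+\sigma|v|\le C\Omega,\qquad|v|\le C\Lambda\Omega,\tag{4}$$
$$\frac{\Lambda(w+\sigma z)}{\Lambda(w)}\le1+|z|,\qquad\frac{\Omega(w+\sigma z)}{\Omega(w)}\le(1+|z|)^2,\qquad|\nabla\log\Lambda|+|\nabla\log\Omega|\le C\Lambda.\tag{5}$$
*For all $m,N\ge0$,*
$$\int\Lambda^m\Omega^N\big(|\nabla^2V|\,q+|\nabla^2q|\big)\le C\int\Lambda^{m+2}\Omega^{N+2}q.\tag{6}$$
*Finally,*
$$\int\Lambda^m\Omega^Nq\le C\quad(0\le m<k),\qquad\int\Lambda^4\Omega^Nq\le C\sigma^{m-4}\quad(0\le m<\min\{k,4\}).\tag{7}$$

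*Proof.* From $V=U\circ p+\tau|v|^2/2$ and (G), we get $\sigma|v|\le\sqrt{2\Omega}$ and $\Omega\ge c\langle w\rangle$. Hence $\int e^{\Omega/2}e^{-V}\le C$, while $V\le U$ gives $\int e^{-V}\ge1$.

If $\ell\ge\sigma$, then $|v|\le1/\ell\le2\Lambda$. Otherwise $|v|\le\sqrt{2\Omega}/\sigma\le2\Lambda\sqrt{2\Omega}$. This proves (4). For (5), note that $1/\Lambda$ is 1-Lipschitz, $\sqrt\Omega$ is $\sigma^{-1}$-Lipschitz, and $\nabla\Omega=v$.

Convexity gives $|\nabla^2V|\le\Delta V$ almost everywhere. With $\theta=\Lambda^m\Omega^N$, integration by parts gives
$$\int\theta\,\Delta V\,q=\int(\theta|v|^2-\nabla\theta\cdot v)\,q .$$
Together with $\nabla^2q=(v\otimes v-\nabla^2V)q$, this proves (6).

For (7), fix $\sigma\le r\le1$. Put $A=2k\log(2/r)$ and $t=\sigma\sqrt{2A}/r_0$, so that $t\le\frac12$. If $\Omega(w)\le A$, then $|w|\le CA$ and $|w-p(w)|\le tr_0$. Thus $(1-t)w=(1-t)p(w)+ty$ for some $y\in\bar B(0,r_0)$. Consequently
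$$U((1-t)w)\le V(w)+C,\qquad\ell((1-t)w)\le\ell(w)+C\sigma A^{3/2}.$$
Changing variables and applying Lemma 5,
$$\int_{\{\ell<r\}}e^{-V}\le C\pi\big(\ell<CrA^{3/2}\big)+Ce^{-A/2}\le Cr^k\log^{3k/2}(2/r).$$
Since $\Lambda\le1/\sigma$ and $\{\Lambda>1/r\}\subset\{\ell<r\}$, all moments of $\Lambda$ of order below $k$ are bounded. Hölder's inequality inserts $\Omega^N$. The second bound in (7) follows from $\Lambda\le1/\sigma$. ∎

### A.2 Moments and coupling

The next lemma uses only convexity and (G). After translation, every log-concave density satisfies (G) with some constants.

**Lemma 7.** *For small $\delta$, $P$ has a unique invariant law, and each of its moments is bounded uniformly in $\delta$. Fix an integer $n\ge3$ and put $R=\sigma^{-1/(n-1)}$. Then*
$$\delta\sum_{i\ge0}\|P^i(x,\cdot)-P^i(y,\cdot)\|_0\le CR\big(|x-y|+\sigma\langle x\rangle^n+\sigma\langle y\rangle^n\big).\tag{8}$$

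*Proof.* **Step 1 (Drift).** Evaluate $p$ and $v$ at $x+\sigma\xi$. The subgradient inequality at the point $r_0v/|v|$, with (G), gives $v\cdot p\ge r_0|v|+c|p|-C$. Also $|p|+|v|\ge|x|-\sigma|\xi|$ and $|p-p(x)|\le\sigma|\xi|$. Therefore
$$|X'|^2-|x|^2=4p\cdot(\sigma\xi-\tau v)\le4\sigma p(x)\cdot\xi+C\tau\langle\xi\rangle^2-c\tau\langle x\rangle-c\tau|v|.\tag{9}$$
Since $p$ fixes $x_*$, we have $|p(x)|\le C\langle x\rangle$. By (9) and concavity of the square root, $\langle X'\rangle\le\langle x\rangle+Y$, where
$$\mathbb EY\le C\tau/\langle x\rangle-c\tau,\qquad\mathbb E|Y|^i\le C\tau\quad(2\le i\le n).$$
Put $W=\langle x\rangle^n+|x|^2$ and $\beta(x)=\sigma\,\mathbb E|v(x+\sigma\xi)|$. The binomial formula and (9) give
$$PW-W\le C\tau-c\tau\langle x\rangle^{n-1}-c\sigma\beta.\tag{10}$$
The kernel is Feller. By (10), limit points of its Cesàro averages exist, are invariant, and have $(n-1)$-th moment at most $C$. Estimate (8) will give uniqueness, and hence the bounds on all moments.

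**Step 2 (A distance-like function).** Define an increasing concave function $\psi$ by
$$\psi(0)=0,\qquad\psi'(t)=\Big(1-\frac t{3R}\Big)_++\frac\sigma{t+\sigma}\le2,$$
and set
$$\Phi(x,y)=\mathbf 1_{x\ne y}\big[\psi(|x-y|)+A\sigma+\sigma W(x)+\sigma W(y)\big].$$
We claim that, for suitable $A$ and every $x\ne y$, some coupling satisfies
$$\mathbb E\,\Phi(X',Y')\le\Phi(x,y)-c\tau/R.\tag{11}$$
Induction on the number of terms then bounds the sum in (8) by $CR\,\Phi(x,y)/\tau$, which proves (8).

By (10), the $W$ terms in $\Phi$ increase in expectation by at most $C\sigma\tau=o(\tau/R)$. Write $r=|x-y|$ and $\bar\beta=\beta(x)+\beta(y)$, and fix a small $\epsilon>0$ depending only on $d$.

*Case 1: $\bar\beta>\epsilon$ or $r\ge2R$.* Use the same noise for both chains. Since $2p-\mathrm{id}$ is nonexpansive, the distance does not increase. If $r\ge2R$, then $\sigma\langle x\rangle^{n-1}+\sigma\langle y\rangle^{n-1}\ge1$. In either situation, (10) shows that the $W$ terms decrease by at least $c\tau$.

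*Case 2: $\bar\beta\le\epsilon$ and $r\le\sigma$.* Write $X'=x+2\sigma T(\xi)$, where
$$T(\xi)=\xi-\sigma v(x+\sigma\xi).$$
Both $T$ and $\mathrm{id}-T$ are 1-Lipschitz, and $\mathbb E|\xi-T\xi|\le\epsilon$. For small $\epsilon$, this forces $|\xi-T\xi|\le1$ on $\bar B(0,2)$. Brouwer's theorem then gives $T(\bar B(0,2))\supset B(0,1)$.

As $T$ does not increase Lebesgue measure, $P(x,\cdot)$ dominates $c\sigma^{-d}$ times Lebesgue measure on $B(x,2\sigma)$. The same holds at $y$. A maximal coupling therefore meets with probability at least $c$, and it has $\mathbb E|X'-Y'|\le C\sigma$. For $A$ large, $\Phi$ decreases in expectation by at least $\sigma/2$.

*Case 3: $\bar\beta\le\epsilon$ and $\sigma<r<2R$.* Put $e=(y-x)/r$ and $\rho=\sigma/4$. Let $\mathsf m$ be a constant multiple of Lebesgue measure on $B(0,1)$, with density $\frac12\min_{\bar B(0,2)}\gamma$ and mass $m_0$. Couple the noises as
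$$(\zeta,\ \zeta+e/4)\quad\text{or}\quad(\zeta+e/4,\ \zeta),$$
each with $\zeta$ drawn from the sub-probability $\mathsf m$. Take them equal on the remaining event. Both marginals are Gaussian.

In the two shifted moves, the proximal inputs differ by $(r\pm\rho)e$. Let $\Pi$ be the difference of the proximal points, and let $\Gamma_\pm$ be the $e$-component of the difference of the values of $v$. Firm nonexpansiveness gives $|\Pi|^2\le(r\pm\rho)\,e\cdot\Pi$. Since $Y'-X'=2\Pi-re$, the new distances $r_\pm$ satisfy
$$r_\pm^2\le r^2\pm4\rho\,e\cdot\Pi=(r\pm2\rho)^2\mp4\rho\tau\Gamma_\pm .$$
For fixed $\zeta$, the numbers $\Gamma_+$ and $\Gamma_-$ are the increments of the nondecreasing function $t\mapsto e\cdot v(x+\sigma\zeta+te)$ over $[0,r+\rho]$ and $[\rho,r]$. Thus $\Gamma_+\ge\Gamma_-\ge0$. Concavity of $z\mapsto\psi(\sqrt z)$ yields
$$\psi(r_\pm)\le\psi(r\pm2\rho)\mp2\rho\tau\Gamma_-\frac{\psi'(r\pm2\rho)}{r\pm2\rho}.$$
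On $[r-2\rho,r+2\rho]\subset[r/2,3R]$, we have
$$\psi''\le-\frac1{3R}-\frac\sigma{9r^2},\qquad\big|(\psi'(t)/t)'\big|\le\frac{16}{r^2}.$$
Adding the two bounds gives
$$\psi(r_+)+\psi(r_-)-2\psi(r)\le-\frac\tau4\Big(\frac1{3R}+\frac\sigma{9r^2}\Big)+\frac{8\tau^2\Gamma_-}{r^2}.$$
Finally, $\int\Gamma_-\,d\mathsf m\le\epsilon/\sigma$, and equal noises do not increase the distance. For $\epsilon\le m_0/288$, we obtain
$$\mathbb E\,\psi(|X'-Y'|)\le\psi(r)-\frac{m_0\tau}{12R}.$$
This proves (11). ∎

### A.3 Regularity of the discrete Poisson solution

Fix a measurable $\varphi$ with $|\varphi|\le1$, and define
$$u=\frac\delta R\sum_{i\ge0}\big(P^i\varphi-\pi_\delta(\varphi)\big).$$
By Lemma 7, the series converges absolutely and $u$ has polynomial growth. Moreover,
$$u-Pu=\frac\delta R\big(\varphi-\pi_\delta(\varphi)\big),\qquad|u(x+tz)-u(x)|\le Ct\,\Omega(x)^n\langle z\rangle^n\quad(\sigma\le t\le4).\tag{12}$$
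Let $H\phi(x)=\mathbb E\phi(x+2\sigma\xi)$, and split $u=u_1+u_0$ with $u_1=Hu$.

**Lemma 8.** *Pointwise,*
$$|\nabla u_1|\le C\Omega^N,\qquad|u_0|\le C\tau\Lambda\Omega^N,\qquad|\nabla^2u_1|\le CL\Lambda\Omega^N .$$

*Proof.* The first bound follows from (12) by differentiating the Gaussian kernel.

**Step 1 (The rough part).** Fix $x$, and let $\mu$ be the law of $T(\xi)$, with $T$ as in Case 2 above. Suppose first that $\ell=\ell(x)\ge\sigma$. Almost every $\zeta$ with $|\zeta|<\ell/\sigma$ has the preimage $\zeta+\sigma\nabla U(x+\sigma\zeta)$ under $T$. This preimage lies within $\sigma/\ell$ of $\zeta$. Since $|\det DT|\le1$, the area formula shows that on this ball
$$\mu(d\zeta)\ge\gamma(\zeta)\Big(1-\frac\sigma\ell|\zeta|-\frac{\sigma^2}{2\ell^2}\Big)d\zeta .$$
Hence
$$(\gamma-\mu)_+\le2\sigma\Lambda(x)(1+|\zeta|)\,\gamma .$$
This inequality is trivial outside the ball, and also when $\ell<\sigma$.

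By (4) and (5), $|T\xi-\xi|\le C\sigma\Lambda(x)\Omega(x)\langle\xi\rangle^3$. Using $|\mu-\gamma|=(\mu-\gamma)+2(\gamma-\mu)_+$ and $\sigma\Lambda\le1$, we get
$$\int\langle\zeta\rangle^n\,d|\mu-\gamma|\le C\sigma\Lambda(x)\Omega(x)^N .$$
Now $(P-H)u(x)=\int[u(x+2\sigma\zeta)-u(x)]\,d(\mu-\gamma)$, and $u_0=(u-Pu)+(P-H)u$. The bound on $u_0$ follows from (12).

**Step 2 (The Hessian).** Put $r=1/\Lambda(x)$, $t_i=2\sqrt{i\tau}$ and $i_0=\lfloor r^2/(A\tau L)\rfloor$, where $A$ is large. Iterating $u=Hu+u_0$ gives
$$u_1=H^{i_0+1}u+\sum_{i=1}^{i_0}H^iu_0 .$$
For any function $\phi$ of polynomial growth and any constant $c_0$,
$$|\nabla^2H^i\phi(x)|\le Ct_i^{-2}\,\mathbb E\big[\langle\xi\rangle^2|\phi(x+t_i\xi)-c_0|\big].$$
By (12), the first term contributes at most $C\Omega^n/t_{i_0+1}\le C\sqrt L\,\Lambda\Omega^n$.

On $B(x,r/2)$, (5) gives $\Lambda\le2\Lambda(x)$ and $\Omega\le C\Omega(x)$. For $i\le i_0$, leaving this ball requires $|\xi|\ge\sqrt{AL}/4$. There, (5) loses only a fixed power of $\langle\xi\rangle/\sigma$, which the Gaussian tail absorbs for large $A$. Thus $|\nabla^2H^iu_0(x)|\le C\Lambda\Omega^N/i$. Summing over $i\le i_0\le C/\tau$ completes the proof. ∎

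### A.4 The stationary residual

Define radial Schwartz functions $\kappa$ and $b=\gamma*\kappa$ by
$$\hat\kappa=\frac{se^{s/2}}{\sinh s},\qquad\hat b=\frac s{\sinh s},\qquad s=|\omega|^2 .$$
Both have integral one, and
$$\int z_iz_l\,b(z)\,dz=0\quad\text{for all }i,l.\tag{13}$$
Put $\nu=\kappa_\sigma*q$, a signed density of mass one. The identity $(e^{-2s}-1)\hat\kappa=-2se^{-s/2}$ gives
$$(H-1)\nu=2\tau\,\Delta(\gamma_\sigma*q).\tag{14}$$

**Lemma 9.** *For some $N$, with $\mathcal M=\int\Lambda^4\Omega^Nq$,*
$$|\nu(Pu-u)|\le C\tau L\sigma^3\mathcal M .$$

*Proof.* **Step 1 (Difference estimates).** Write $G^z(w)=G(w+\sigma z)$ and $D_zG=G^z-G$. We say that $G(w,z)=\mathcal O(\sigma^l\Lambda^m)$ if, for all $i,N\ge0$, there are $C,N'$ such that
$$\int\Lambda^i\Omega^N|G(w,z)|\,dw\le C\sigma^l\langle z\rangle^{N'}\int\Lambda^{i+m}\Omega^{N'}q .$$
By (4) and (5), such bounds are preserved by shifts $w\mapsto w+t\sigma z$ with $|t|\le1$. Multiplication by $v^{tz}$ raises $m$ by one. Taylor's formula and (6) give
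$$D_zq=\mathcal O(\sigma\Lambda),\qquad D_z\nabla q=\mathcal O(\sigma\Lambda^2),\qquad D_zq+\sigma(z\cdot v)q=\mathcal O(\tau\Lambda^2).\tag{15}$$
It follows that $q\,D_zv=-D_z\nabla q-v^zD_zq=\mathcal O(\sigma\Lambda^2)$. Therefore
$$v^zD_zq=-\sigma(z\cdot v)\,qv+\mathcal O(\tau\Lambda^3).\tag{16}$$
Likewise, (6) gives
$$D_z(q\,v\otimes v)=\mathcal O(\sigma\Lambda^3).\tag{17}$$

**Step 2 (An exact residual formula).** Put $a=\sigma v(w)$ and $\Psi(w,\xi)=\nu(w-\sigma\xi)\gamma(\xi)$. Substitute $w=x+\sigma\xi$ in (2), and then shift $\xi$ at fixed $w$. This gives
$$\nu(Pu-Hu)=\iint u(w+\sigma\xi)\big[\Psi(w,\xi+2a)-\Psi(w,\xi)\big]\,d\xi\,dw .$$
By (14) and integration by parts,
$$\nu(Hu-u)=2\tau\int qv\cdot\nabla(\gamma_\sigma*u)=-2\iint u(w+\sigma\xi)\,q\,a\cdot\nabla\gamma(\xi)\,d\xi\,dw .$$
Hence $\nu(Pu-u)=\iint u(w+\sigma\xi)\,\mathcal K(w,\xi)\,d\xi\,dw$, where
$$\mathcal K=\Psi(w,\xi+2a)-\Psi(w,\xi)-2q\,a\cdot\nabla\gamma(\xi).$$
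Since $\int\Psi\,d\xi=b_\sigma*q$, we have
$$\int\mathcal K\,d\xi=0,\qquad\int\xi\,\mathcal K\,d\xi=-2a\,(b_\sigma*q-q).\tag{18}$$

**Step 3 (Size of the residual).** Write $\Psi=q(\gamma-a\cdot\nabla\gamma)+\mathcal E\gamma$, where
$$\mathcal E(w,\xi)=\nu(w-\sigma\xi)-q(1+a\cdot\xi).$$
As $\kappa$ is even with mass one,
$$\mathcal E=\int\kappa(z)\big[D_{-\xi-z}q-\sigma((\xi+z)\cdot v)q\big]dz,\qquad\nabla_\xi\mathcal E=-\sigma\int\kappa(z)\,D_{-\xi-z}\nabla q\,dz .$$
By (15), both are $\mathcal O(\tau\Lambda^2)$, with $\xi$ in the role of $z$.

Put $\phi(t)=\gamma(\xi+ta)$. The first part of $\Psi$, together with the last term of $\mathcal K$, contributes $q[\phi(2)-\phi(0)-\phi'(0)-\phi'(2)]$. This is a trapezoid-rule error, so
$$\mathcal K=-\frac q2\int_0^2t(2-t)\phi'''(t)\,dt+\int_0^2a\cdot\nabla_\xi(\mathcal E\gamma)(w,\xi+ta)\,dt .$$
We have $|a|\le C\sigma\Lambda\Omega$. Also $|a|\le C\Omega$, so undoing the shift by $ta$ costs only powers of $\Omega$. Thus, after enlarging the exponent in $\mathcal M$,
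$$\iint\Lambda\Omega^N\langle\xi\rangle^N|\mathcal K|\,d\xi\,dw\le C\sigma^3\mathcal M.\tag{19}$$

Put $F=\nabla u_1$. Lemma 8 and (5) give
$$|u(w+\sigma\xi)-u_1(w)-\sigma\xi\cdot F(w)|\le C\tau L\Lambda\Omega^N\langle\xi\rangle^N .$$
Combining this with (18) and (19),
$$\nu(Pu-u)=-2\tau\,\mathcal T+O(\tau L\sigma^3\mathcal M),\qquad\mathcal T=\int(b_\sigma*q-q)\,v\cdot F .$$

**Step 4 (Gradient cancellation).** It remains to show $|\mathcal T|\le CL\sigma^3\mathcal M$. We have $b_\sigma*q-q=\int b(z)D_zq\,dz$. Symmetrising under $(w,z)\mapsto(w+\sigma z,-z)$ gives $\mathcal T=-\frac12\int b(z)(\mathcal T_1+\mathcal T_2)\,dz$, where
$$\mathcal T_1=\int D_zq\;D_zv\cdot F\,dw,\qquad\mathcal T_2=\int D_zq\;v^z\cdot D_zF\,dw .$$

Set $\chi=e^{-D_zV}-1+D_zV$. Because $v=\nabla V$, we have $D_zq\,D_zv=-q\nabla\chi$. Hence
$$\mathcal T_1=\int q\chi\,(\operatorname{div}F-v\cdot F)\,dw .$$
The factor in parentheses is bounded by $CL\Lambda\Omega^N$ and does not depend on $z$. Differentiating along the segment and using (16),
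$$q\chi=-\sigma\int_0^1z\cdot v^{tz}\,D_{tz}q\,dt=\frac\tau2(z\cdot v)^2q+\mathcal O(\sigma^3\Lambda^3).$$
The leading term integrates to zero against $b$, by (13). The remainder contributes $O(L\sigma^3\mathcal M)$.

In $\mathcal T_2$ we have $|D_zF|\le C\sigma L\Lambda\Omega^N\langle z\rangle^N$. By (16), up to an error $O(L\sigma^3\mathcal M\langle z\rangle^N)$, the term $\mathcal T_2$ equals
$$-\sigma\int(z\cdot v)\,qv\cdot D_zF\,dw=-\tau\sum_{i,l,m}z_iz_l\int_0^1\!\!\int(qv_iv_m)^{-tz}\,\partial_lF_m\,dw\,dt .$$
By (17), removing the shift $-tz$ costs another $O(L\sigma^3\mathcal M\langle z\rangle^N)$. The unshifted expression integrates to zero against $b$, again by (13). ∎

### A.5 Proof of Theorem 1

**Step 1 (Comparison with $\nu$).** By (12), Lemma 9 and (7), every measurable $|\varphi|\le1$ satisfies
$$|\nu(\varphi)-\pi_\delta(\varphi)|=\frac R\delta|\nu(u-Pu)|\le CL\,\sigma^{m-1-1/(n-1)}$$
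for any $m<\min\{k,4\}$. Choose $m$ and $n$ so that the exponent exceeds $2\alpha$. Then $\|\pi_\delta-\nu\|_0\le C\delta^{\alpha'}$ for some $\alpha'>\alpha$. All moments of $\pi_\delta$ and $|\nu|$ are uniformly bounded, so Hölder's inequality gives
$$\|\pi_\delta-\nu\|_j\le C\delta^\alpha.\tag{20}$$

**Step 2 (Expansion of the envelope).** For $0<t\le\tau$, put $Q_t=e^{-V_t}$ and $G_t=|\nabla V_t|^2Q_t$. Put also $G_0=|\nabla U|^2\pi$. Then $\partial_tQ_t=G_t/2$, and $\partial_t\nabla V_t=-\nabla^2V_t\nabla V_t$ almost everywhere. Therefore
$$|\partial_tG_t|\le\big(2|\nabla V_t|^2\Delta V_t+\tfrac12|\nabla V_t|^4\big)Q_t .$$
Apply Lemma 6 at parameter $t$, with $3<m<\min\{k,4\}$. It gives
$$\|\partial_tG_t\|_j\le Ct^{-1/2},\qquad\|G_t\|_j+\|\nabla G_t\|_j+\|\Delta V_t\,Q_t\|_j\le C .$$
As $t\downarrow0$, we have $G_t\to G_0$ almost everywhere. Inside the domain this follows from §2.2. Outside its closure, it follows from $Q_t\le Ce^{-t|\nabla V_t|^2/2}$ and $t|\nabla V_t|\ge\operatorname{dist}(\cdot,\operatorname{dom}U)$.

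Hence $\|G_t-G_0\|_j\le C\sqrt t$. Integrating in $t$ and normalising gives, in $\|\cdot\|_j$,
$$q=\pi+\frac\tau2(G_0-\mathcal I\pi)+O(\tau^{3/2}).\tag{21}$$
The gradient bound passes to the limit as $\|D_zG_0\|_j\le C\sigma\langle z\rangle^{j+1}$. The same translation estimate holds for $\pi$.

The nonnegative densities $\Delta V_t\,Q_t=G_t-\Delta Q_t$ have bounded moments and converge in distributions to $\mathsf h$. Their masses are $\int G_t\to\mathcal I$. This proves the properties of $\mathsf h$ stated in §2.2, including $\|\mathsf h\|_j\le C$.

**Step 3 (Applying the filter).** Since $\hat\kappa=1+\frac s2\hat\eta$,
$$\kappa_\sigma*\pi=\pi-\frac\tau2\eta_\sigma*\Delta\pi=\pi+\frac\tau2\eta_\sigma*(\mathsf h-G_0).$$
By the translation estimates, convolution with $\kappa_\sigma$ or $\eta_\sigma$ changes $G_0$ and $\pi$ by $O(\sigma)$ in $\|\cdot\|_j$. Convolving (21) with $\kappa_\sigma$ therefore yields
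$$\nu=\pi+\frac\tau2\big(\eta_\sigma*\mathsf h-\mathcal I\pi\big)+O(\tau^{3/2}).$$
Together with (20), this proves (3). ∎

### A.6 Proofs of Corollaries 2 and 3

We have
$$(\eta_\sigma*\mathsf h)(\varphi)-\mathsf h(\varphi)=\iint\big[\varphi(x+\sigma z)-\varphi(x)\big]\eta(z)\,dz\,\mathsf h(dx).$$
For continuous $\varphi$ of polynomial growth, this tends to zero by dominated convergence. Under the hypothesis of part (b), it is at most $C\sigma$ in absolute value. If $\mathsf h$ is absolutely continuous, continuity of translations gives $\|\eta_\sigma*\mathsf h-\mathsf h\|_j\to0$. Inserting these three facts in (3) proves Corollary 2.

For Corollary 3, let $G$ be the Lipschitz constant of $g$. Then $0\le g-g^\lambda\le\lambda G^2/2$ and $|\nabla g^\lambda|\le G$. Hence $|\log(\pi_\lambda/\pi)|\le\lambda G^2/2$. Assumption 1 therefore holds with $k=4$ and a bound $\mathcal B$ independent of $\lambda$. Also $\|\pi_\lambda-\pi\|_j\le C\lambda$. Theorem 1 and the triangle inequality finish the proof. ∎

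### A.7 Proof of Proposition 4

**Part (a).** Here $\mathsf h$ is the sum of $\pi$ and an atom of mass $2\pi(0)$ at the origin. Fix $\epsilon\in(0,1)$ with $\int_{-\epsilon}^\epsilon|\eta|\le\frac12$, and take $\varphi(x)=(\epsilon\sigma-|x|)_+$. Since $|\varphi|\le\sigma$, Theorem 1 gives
$$\pi_\delta(\varphi)-\pi(\varphi)-\tfrac\delta4\mathcal C(\varphi)=\tfrac\delta4\,\mathsf h(\eta_\sigma*\varphi-\varphi)+O(\sigma\delta^\alpha).$$
In $\mathsf h(\eta_\sigma*\varphi-\varphi)$, the atom contributes at most $-\pi(0)\epsilon\sigma$, and the density contributes $O(\sigma^2)$. Since $\alpha>1$, the claim follows.

**Part (b), Step 1 (An identity for the bias).** Lemma 7 provides $\pi_\delta$ and uniform moment bounds. Let $X\sim\pi_\delta$, and put $w=X+\sigma\xi$, $p=p(w)$, $J=p'(w)$ and $D=p-X=\sigma\xi-\tau v$. The proximal equation gives
$$\frac{w_+}{1+\tau}\le p\le w_++\sigma,\qquad pv=p^2-a .$$
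Consequently
$$X'\ge\max\Big\{-X,\ \frac{(1-\tau)X+2\sigma\xi}{1+\tau}\Big\},\tag{22}$$
with equality when $a=0$. If $X'<0$, the first bound gives $X\ge X'_-$, and the second then gives $X'_-\le\sigma\xi_-$. By stationarity, $\mathbb EX_-^3\le C\sigma^3$. Since $|p-w|\le w_-+\tau|w|+\sigma$, we get $\mathbb E|D|^3\le C\sigma^3$.

Stationarity and Gaussian integration by parts give
$$0=\mathbb E(X'^2-X^2)=4\,\mathbb E[pD]=4\tau\,\mathbb E(J-p^2+a).$$
Also $\mathbb EX^2=\mathbb Ep^2+\mathbb ED^2$ and $\pi(x^2)=1+a$. Hence
$$\pi_\delta(x^2)-\pi(x^2)=-\mathbb E(1-J)+O(\tau).\tag{23}$$

**Step 2 (The case $0<a\le1$).** Here $J=(1+\tau U''(p))^{-1}$, with $U''=1+a/x^2$. If $\phi'\in C_c^\infty(0,\infty)$, then
$$0=\mathbb E[\phi(p+D)-\phi(p-D)]=2\tau\,\mathbb E\big[\phi''(p)J-\phi'(p)U'(p)\big]+O(\sigma^3).$$
The laws of $p$ are tight. By this identity, every weak limit $\mu$ solves $\mu'+U'\mu=0$ on $(0,\infty)$. Thus $\mu$ is a mixture of $\pi$ and an atom at zero.

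With $U''(0)=\infty$, every such mixture has $\int U''d\mu=\infty$. For each $A>0$,
$$\frac{\mathbb E(1-J)}\tau\ge\frac{\mathbb E\min\{U''(p),A\}}{1+\tau A}.$$
Hence $\mathbb E(1-J)/\tau\to\infty$, and (23) gives the claim.

**Step 3 (The case $a=0$).** Put $\vartheta=\mathbb P(w<0)\le\mathbb E(1-J)$. By (23), it suffices to prove $\vartheta\ge c\sigma$, and we may assume $\vartheta\le\frac12$. Then $\mathbb Ep^2=\mathbb EJ\ge\frac14$, and the fourth-moment bound gives $\mathbb Ep\ge c$. Since $\mathbb Ev=0$ and $v=p-w_-/\tau$, we obtain $\mathbb Ew_-\ge c\tau$.

For $t\ge0$, the Gaussian overshoot satisfies $\mathbb E(\xi+t)_-\le\mathbb P(\xi+t<0)$. Conditioning on $X$ in $w=X+\sigma\xi$, and in the equality (22), gives
$$\mathbb Ew_-\le\sigma\vartheta+\mathbb EX_-,\qquad\mathbb EX'_-\le2\sigma\,\mathbb P(X'<0).$$
Finally, $\mathbb P(X<0)\le2\vartheta$. By stationarity, $c\tau\le\mathbb Ew_-\le5\sigma\vartheta$, so $\vartheta\ge c\sigma$. ∎
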